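# Universal Link Prediction from a Short History

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a large network, observed for a short time, contains enough information to predict its own future. Nodes carry arbitrary hidden states and revise their links asynchronously, after consulting some other nodes, by an unknown measurable rule. No stationarity, mixing or smoothness is assumed. We construct one predictor that attains the Bayes risk as the number of nodes grows while the observation period stays fixed. The horizon may be longer than the whole observed history, and the benchmark is an oracle that knows the rule and watches the entire graph. We also determine when such a predictor exists. If the number of nodes consulted in an update has tails of order $e^{-w(x)}$, the necessary and sufficient condition is $\int_1^\infty\sqrt{w(x)}\,x^{-3/2}dx=\infty$.

## 1. Introduction

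Link prediction is often needed on networks with many nodes and little history. Sarkar, Chakrabarti & Jordan (2012) gave the problem a nonparametric foundation. They let each link depend in an unknown way on its recent local neighborhood, and proved that a kernel estimator is consistent. Their theory leaves two gaps. First, it fixes the number of nodes and lets the number of snapshots grow, whereas their co-authorship graphs have up to 20,912 nodes and only 8 to 11 snapshots. Second, it requires the observed features to determine the link probabilities, which generally fails when nodes have latent traits.

Closing both gaps at once looks impossible. With hidden states and no stationarity, the future need not resemble the past. If all nodes update together, for example, each can count the steps privately and drop its links just after observation ends. No number of nodes would give warning of this.

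We show that this obstacle disappears when nodes update at their own random times. Nodes that consult few others cannot coordinate well enough to conceal a coming change. Every change leaves a faint early trace, and a large network makes the trace measurable.

The paper makes four contributions.

(1) *Universal consistency:* One predictor asymptotically matches the Bayes oracle for every rule in the class, from any fixed observation period and at any fixed horizon. The comparison holds on average over the present time, and also at every present time if the oracle's data stop arbitrarily little earlier. The oracle is not restricted to local features.

(2) *An exact boundary:* Suppose the number $\xi$ of nodes consulted in an update satisfies $E[\xi^2e^{w(\xi)}]\le A$, with $w$ concave. A universally consistent predictor exists **if and only if**

$$\int_1^\infty \frac{\sqrt{w(x)}}{x^{3/2}}\,dx=\infty. \tag{1}$$

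Bounded and exponential tails satisfy (1), while power laws and stretched exponentials do not. For $w(x)\sim x/(\log x)^a$, the condition is $a\le2$.

(3) *Training labels for the future:* A fixed signed combination of past snapshots can stand in for the future graph, simultaneously for exponentially many candidate predictors.

(4) *A fast special case:* For bounded neighborhoods this combination has a closed form. It yields a simple datacube estimator that competes with the best use of its features in hindsight.

Section 2 describes the model and the predictor. Sections 3 and 4 prove that (1) is sufficient and necessary. Section 5 treats datacubes, and Sections 6 and 7 discuss earlier work and limitations.

## 2. Proposed Method

If the future graph were available, we could fit a predictor to it, provided that we searched a class too small to overfit. Our method supplies substitutes for both ingredients. It extrapolates past snapshots to a noisy surrogate of the future graph. It then uses a universal code to find a small class that contains the Bayes predictor.

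MODEL. There are $n$ nodes. Each has a hidden state in an arbitrary measurable space, and $D$ ordered slots that are empty or point to nodes. The first $D_0\ge1$ slots are visible. Let $Y_t(i,j)=1$ if a visible slot of $i$ points to $j$ at time $t$, and $Y_t(i,j)=0$ otherwise. The initial slot contents $G_0$ are deterministic and known. Each initial hidden state is a fixed measurable function of that node's own independent *seed*, uniform on $[0,1]$.

Every node has an independent Poisson clock of rate one. When the clock of $i$ rings, $i$ draws a fresh seed $U$ and performs an instantaneous *update*. It first visits itself, and then issues instructions of three kinds:

- Follow a specified slot of a visited node and visit its target. An empty slot leads back to its owner.
- Visit a uniformly random node.
- Stop, and fill each slot of $i$ with nothing, with a visited node, or with the contents of a slot of a visited node.

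The first two kinds are *probes*. Instructions refer to nodes by their order of visit. The current *view* consists of $U$, the hidden states of the visited nodes, and a *pattern*. The pattern records which of their slots are empty, and all equalities among the visited nodes and their slot contents. The next instruction, and the new hidden state of $i$ on stopping, are measurable functions of the view. These functions and the initial-state function make up the *rule*, which does not depend on $n$.

This includes triadic closure, attachment by copying, homophily in evolving latent positions, and any dependence on the two-hop out-neighborhood. Invisible slots can remember former partners. A node can act more slowly by ignoring some rings.

Fix $A\ge1$ and a concave nondecreasing $w$ on $[0,\infty)$ with $w(0)=0$. The class $\mathcal M(w)$ consists of all rules and sequences of initial graphs satisfying two conditions. First, an update with seed $U$ makes at most $\xi=\xi(U)$ probes, where

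$$E\big[\xi^2e^{w(\xi)}\big]\le A. \tag{2}$$

Second, if $d_v$ slots point to $v$ in $G_0$, then

$$\frac1n\sum_v d_v\log(1+d_v)\le A. \tag{3}$$

Condition (3) permits power-law in-degrees of finite mean.

RISK. Fix a target time $\tau>0$. At the present time $T\le\tau$ we know $\mathcal H_T=\sigma(Y_t:t\le T)$ and predict $Y_\tau$. With the Frobenius norm and inner product, define

$$R(p)=\frac1nE\|p-Y_\tau\|^2,\qquad p_T^*=E[Y_\tau\mid\mathcal H_T],\qquad R^*(T)=R(p_T^*).$$

The loss counts all $n^2$ pairs but is divided by $n$, because the graph is sparse. For $\mathcal H_T$-measurable $p$, we have $R(p)-R^*(T)=n^{-1}E\|p-p_T^*\|^2$. We call $(\hat p_T)$ *universally consistent* if, for every model in $\mathcal M(w)$,

$$\int_0^\tau\frac1nE\|\hat p_T-p_T^*\|^2\,dT\longrightarrow0\qquad(n\to\infty). \tag{4}$$

SURROGATE LABELS. We draw the targets of random probes in advance. Each node $v$ has an i.i.d. uniform list $\Lambda_v(1),\Lambda_v(2),\dots$, which it uses in order. A *response curve* of a rule is a function

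$$\varphi(t)=E f(Y_t(i,\cdot)),\qquad |f|\le1,$$

for a network of any size, started from any deterministic configuration with any deterministic lists.

A *filter from time $s$* consists of times $t_1,\dots,t_L\in(s,\tau]$ and real weights $a_1,\dots,a_L$. It is *$\varepsilon$-accurate* for a rule if every response curve satisfies

$$\Big|\sum_l a_l\varphi(t_l-s)-\varphi(\tau-s)\Big|\le\varepsilon .$$

Its surrogate for $Y_\tau$ is $\hat Y=\sum_l a_lY_{t_l}$.

CANDIDATES. Lemma 3.5 constructs a law $Q$ for the path $(Y_t)_{t\le\tau}$ that does not depend on the rule. Let $q_s$ be the conditional law of $Y_\tau$ given $\mathcal H_s$ under $Q$. Our candidates are the compact convex sets

$$\mathcal C_s(\kappa)=\{E_\pi Y:\ \mathrm{KL}(\pi\,\|\,q_s)\le\kappa n\},$$

where $\pi$ ranges over laws on binary matrices with at most $D$ ones per row.

ESTIMATOR. For each $k\ge1$ and $s\in\{0,\tau/k,\dots,(k-1)\tau/k\}$, Lemma 3.3 supplies a $1/(2Dk)$-accurate filter from $s$, with times in $(s,s+\tau/k]$. Call its surrogate $\hat Y_{k,s}$. The predictor $\hat p_T$ is the matrix $p$ that minimizes

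$$\frac{\|p\|^2-2\langle p,\hat Y_{k,s}\rangle}{n}+\frac2k \tag{5}$$

over $k\le k_n$, $s+\tau/k\le T$ and $p\in\mathcal C_s(\kappa_k)$. Ties are broken by the order of $(k,s)$, and $\hat p_T=0$ if no pair qualifies. The constants $\kappa_k>0$ and $k_n\to\infty$ are chosen below, and depend only on $w,A,D,\tau$.

## 3. Consistency of the Estimator

Call a set $\mathcal C\subset[0,1]^{n\times n}$ *$\eta$-small* if it contains an $\eta\sqrt n$-net of at most $e^{\eta n}$ points. "With high probability" means with probability tending to one as $n\to\infty$.

**Theorem 3.1** (Consistency). *Assume (1). For every model in $\mathcal M(w)$, the predictor (5) satisfies (4). Moreover, for all $0\le s<T\le\tau$,*

$$\limsup_{n\to\infty}\,\big[R(\hat p_T)-R^*(s)\big]\le0. \tag{6}$$

*Proof.* We use the lemmas proved below. By Lemma 3.6, we can choose $\kappa_k$ so that the sets $\mathcal C_s(\kappa_k)$ are small enough for Lemma 3.4 to apply to all $k$ filters of level $k$. For fixed $k$, with high probability and uniformly over the class,

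$$|\langle p,\hat Y_{k,s}-Y_\tau\rangle|\le n/k\quad\text{for all grid points $s$ and all }p\in\mathcal C_s(\kappa_k). \tag{7}$$

Let $k_n\to\infty$ slowly enough that this remains true simultaneously for all $k\le k_n$.

Put $\mathcal L(p)=(\|p-Y_\tau\|^2-\|Y_\tau\|^2)/n$. Under (7), the score (5) lies between $\mathcal L(p)$ and $\mathcal L(p)+4/k$. Hence $\mathcal L(\hat p_T)\le\mathcal L(p)+4/k$ for every admissible triple $(k,s,p)$.

Now fix a model, with path law $P$, and fix $k$. The chain rule and Lemma 3.5 give

$$E\,\mathrm{KL}\big(P(Y_\tau\in\cdot\mid\mathcal H_s)\,\|\,q_s\big)\le\mathrm{KL}(P\|Q)=o(n).$$

So with high probability $p_s^*\in\mathcal C_s(\kappa_k)$ at all $k$ grid points. Every $T\ge2\tau/k$ has an admissible grid point $s\ge T-2\tau/k$. The normalized losses are at most $2D$, and $R^*$ is nonincreasing. Therefore, uniformly in such $T$,

$$R(\hat p_T)\le R^*(T-2\tau/k)+4/k+o(1).$$

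Letting $k\to\infty$ gives (6). Integrating in $T$ and using $0\le R^*\le D$ bounds the integral in (4) by $(6D+4)\tau/k+o(1)$. This proves (4). □

The lemmas rest on a way of computing the trajectory of one node. The *call* $(v,u)$ reveals the rings of $v$ in $(0,u)$ that are not yet known, together with their seeds. It then executes their updates in increasing order of time. When an update at time $u'$ probes $v'$, it obtains the state and slots of $v'$ from the call $(v',u')$. Nested calls have strictly decreasing times, so the recursion ends.

The *exploration of $i$ up to time $t$* is the call $(i,t)$. Let $N$ be the number of rings it reveals. Its *size* is $S=1+\sum(1+\xi)$, summed over these rings.

**Lemma 3.2.** *There are $C,c>0$, depending only on $w,A,\tau$, such that for every initial configuration, all lists and all $t\le\tau$,*

$$ES\le C,\qquad P(S>m)\le Ce^{-cw(m)}.$$

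*Proof.* Give each call $(v,u)$ a full Poisson process on $(0,u)$, by adding independent fictitious rings where the clock of $v$ is already known. Let every ring, at time $u'$ say, start $\zeta=1+\xi$ such processes on $(0,u')$, whether or not they are needed. Read backward in time, the number of processes is a Markov chain $X_r$. It starts at 1 and jumps at rate $X_r$ by an independent copy of $\zeta$. By construction $S\le X_t$.

Subadditivity of $w$ and (2) give $E[\zeta e^{w(\zeta)}]\le A':=e^{w(1)}(1+2A)$. In particular $EX_t\le e^{A't}$. By concavity, $\Delta=w(x+\zeta)-w(x)$ is at most both $w(\zeta)$ and $\zeta w(x)/x$. Thus, for $0<a\le1$,

$$x\,E[e^{a\Delta}-1]\le x\,E[a\Delta e^{\Delta}]\le A'a\,w(x).$$

It follows that $\exp(e^{-A'r}w(X_r))$ is a nonnegative local supermartingale. Its mean is at most $e^{w(1)}$, and Markov's inequality gives the tail bound with $c=e^{-A'\tau}$. □

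Write $\mathcal E_d(\varphi)$ for the error of best uniform approximation to $\varphi$ on a compact interval $I$ by polynomials of degree at most $d$. We use two classical theorems.

- *Bernstein* (see Trefethen, 2013, Theorem 8.2). Suppose $\varphi$ is analytic and bounded by $M$ in the ellipse whose foci are the endpoints of $I$ and whose semi-axes are $\frac{|I|}2\cosh\rho$ and $\frac{|I|}2\sinh\rho$. Then $\mathcal E_d(\varphi)\le2Me^{-\rho d}/(e^\rho-1)$.
- *Beurling* (1989; see Borichev et al., 2004, §6.1). Suppose $1\ge e_d\downarrow0$ and $\sum_d d^{-2}\log(1/e_d)=\infty$. If a continuous $\varphi$ satisfies $\mathcal E_d(\varphi)\le e_d$ for all $d$ and vanishes on a set of positive measure, then $\varphi\equiv0$.

**Lemma 3.3.** *Assume (1). For all $\varepsilon,\delta>0$ and $0\le s\le\tau-\delta$, some filter from $s$ with times in $(s,s+\delta]$ is $\varepsilon$-accurate for every rule satisfying (2).*

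*Proof.* Let $\varphi$ be a response curve and $I=[\delta/2,\tau]$. Constants below depend only on $w,A,\tau,\delta$.

*Step 1: analytic approximation.* The outcome of an exploration depends on the ring times only through their order. So we may compute $\varphi(t)$ on the time interval $(0,1)$ with clocks of rate $t$. Call this law $P_t$.

Each step of the exploration reveals a fresh interval of one clock, chosen from what is already known. If $\ell\le n$ is the total length revealed, the likelihood ratio of the exploration under $P_t$ and $P_1$ is therefore $t^Ne^{-(t-1)\ell}$. Define the entire function

$$\varphi_m(z)=E_1\big[f\,\mathbf 1\{N\le m\}\,z^Ne^{-(z-1)\ell}\big].$$

Lemma 3.2 gives $|\varphi-\varphi_m|\le Ce^{-cw(m)}$ on $I$. For $t>0$ and real $y$,

$$|\varphi_m(t+\mathrm iy)|\le E_t\big[\mathbf 1\{N\le m\}(1+y^2/t^2)^{N/2}\big]\le e^{my^2/(2t^2)}. \tag{8}$$

The exponent is quadratic in $y$. This is the source of the square root in (1).

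*Step 2: polynomial approximation.* Take $\rho=\rho_0\sqrt{w(m)/m}$. Since $w(m)/m\le w(1)$, a small fixed $\rho_0$ puts the Bernstein ellipse inside $\{\operatorname{Re}z\ge\delta/4,\ |\operatorname{Im}z|\le\tau\rho\}$ for all $m\ge1$. There (8) gives $|\varphi_m|\le e^{Cw(m)}$. Condition (1) forces $w(1)>0$, so $1/\rho\le C\sqrt m$. Taking $m=2^j$ and $C_1$ large, we obtain

$$\mathcal E_{d_j}(\varphi)\le b_j:=C2^{j/2}e^{-cw(2^j)},\qquad d_j=\Big\lceil C_1\sqrt{2^jw(2^j)}\Big\rceil .$$

Let $e_d$ be the minimum of 1 and all $b_j$ with $d_j\le d$. Eventually $d_{j+1}\ge1.3\,d_j$, and $\sum_j j/d_j<\infty$. Summing over the blocks $d_j\le d<d_{j+1}$ gives

$$\sum_d\frac{\log(1/e_d)}{d^2}\ge c'\sum_j\sqrt{\frac{w(2^j)}{2^j}}-C'=\infty,$$

by (1). In particular $e_d\downarrow0$.

*Step 3: separation.* Let $\mathcal K$ be the set of $\psi\in C(I)$ with $|\psi|\le1$ and $\mathcal E_d(\psi)\le e_d$ for all $d$. It is compact, convex and symmetric, and contains every response curve. By Beurling's theorem, its only member that vanishes on $[\delta/2,\delta]$ is zero.

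The compact set $\{\psi\in\mathcal K:\psi(\tau-s)=\varepsilon\}$ is thus covered by the open sets $\{\psi:\psi(u)\ne0\}$, for $u\in[\delta/2,\delta]$. Take a finite subcover, indexed by $u_1,\dots,u_L$. Then $(0,\dots,0,\varepsilon)$ lies outside the compact convex set

$$\{(\psi(u_1),\dots,\psi(u_L),\psi(\tau-s)):\psi\in\mathcal K\}.$$

Strict separation gives coefficients with $\sum_l\alpha_l\psi(u_l)+\beta\psi(\tau-s)<\beta\varepsilon$ on $\mathcal K$. Taking $\psi=0$ shows $\beta>0$. By symmetry, the times $t_l=s+u_l$ and weights $a_l=-\alpha_l/\beta$ form the required filter. □

Accuracy of a filter concerns expectations. The next lemma transfers it to a single realization. Let $\mathcal F_s\supset\mathcal H_s$ be generated by the lists, the initial seeds, and all rings and seeds up to time $s$.

**Lemma 3.4.** *Fix $\varepsilon>0$ and a filter from $s$. There is $\eta>0$ such that, for every $\mathcal H_s$-measurable $\eta$-small set $\mathcal C$,*

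$$P\Big(\sup_{p\in\mathcal C}|\langle p,\hat Y-Y_\tau\rangle|>2D\varepsilon n\Big)\to0 .$$

*The choice of $\eta$ and the convergence are uniform over $\mathcal C$ and over all models in $\mathcal M(w)$ for which the filter is $\varepsilon$-accurate.*

*Proof.* Put $B=D(1+\sum_l|a_l|)$, $\beta=\varepsilon/(16B)$ and $Z_i(p)=\sum_jp(i,j)(\hat Y-Y_\tau)(i,j)$. For $p$ fixed given $\mathcal F_s$, the Markov property and accuracy of the filter give

$$|Z_i(p)|\le B,\qquad |E[Z_i(p)\mid\mathcal F_s]|\le D\varepsilon. \tag{9}$$

*Localization.* Let $S_i$ be the size of the exploration of $i$ up to time $\tau$. By Lemma 3.2, choose $K$ with $P(S_i>K\mid\Lambda)\le\beta$. Let $W$ be the digraph with the arcs of $G_0$ and the arcs $v\to\Lambda_v(r)$ for $r\le K$. Let $\Gamma_i$ be the set of nodes reachable from $i$ in at most $K$ steps of $W$. Then $|\Gamma_i|\le(D+K+1)^K$.

Stop the exploration as soon as its running size exceeds $K$. By then it has made at most $K$ calls. Each newly called node occurs in an initial slot, or among the first $K$ list entries, of a node called earlier. So, given $\Lambda$, both $\mathbf 1\{S_i>K\}$ and $Z_i(p)\mathbf 1\{S_i\le K\}$ depend only on the clocks and seeds of nodes in $\Gamma_i$.

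*Discarding hubs.* Call $v$ *crowded* if it belongs to more than $M$ of the sets $\Gamma_i$. Call $i$ *bad* if $\Gamma_i$ contains a crowded node. At most $n(D+K+1)^K/M$ nodes are crowded.

For each $x>0$ there is $\sigma>0$ such that, with high probability, every set of at most $\sigma n$ nodes receives at most $xn$ arcs of $W$. Indeed, (3) bounds the number of arcs from $G_0$ by $n\sqrt\sigma+An/\log(1+\sigma^{-1/2})$. For a fixed set, the number of list arcs exceeds $xn/2$ with probability at most $(2eK\sigma/x)^{xn/2}$. For small $\sigma$, this survives a union bound over $2^n$ sets.

Applying this fact $K$ times, we can fix $M$ so that with high probability at most $\beta n$ nodes are bad.

*Concentration.* Let $V_i$ indicate that $i$ is bad or $S_i>K$, and let $\bar V$ be the average of the $V_i$. Given $\Lambda$, the randomness of one node affects at most $M$ of the variables $V_i$, and at most $M$ of the variables $(1-V_i)Z_i(p)$.

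We use McDiarmid's (1989) inequality. If a function of $n$ independent arguments changes by at most $b$ when one argument changes, it deviates from its mean by more than $x$ with probability at most $2e^{-2x^2/(nb^2)}$.

Applied given $\Lambda$, it shows that $\bar V\le3\beta$ with high probability. Markov's inequality then gives $E[\bar V\mid\mathcal F_s]\le4\beta$ with high probability. Applied given $\mathcal F_s$, it shows that $\sum_i(1-V_i)Z_i(p)$ is within $\beta n$ of its conditional mean, except with probability $2e^{-\beta^2n/(2B^2M^2)}$.

Set $\eta=\min\{\varepsilon/(2B),\ \beta^2/(4B^2M^2)\}$ and take a union bound over a net of $\mathcal C$. By (9), with high probability every net point satisfies

$$\frac1n\Big|\sum_iZ_i(p)\Big|\le3\beta B+\beta+4\beta B+D\varepsilon\le D\varepsilon+\varepsilon/2 .$$

Since $\|\hat Y-Y_\tau\|\le B\sqrt n$, passing from the net to $\mathcal C$ adds at most $\eta B\le\varepsilon/2$. □

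It remains to show that the candidate sets contain the oracle and are small.

**Lemma 3.5.** *There is a path law $Q$, depending only on $n,G_0,D,D_0,\tau$, such that $\mathrm{KL}(P\|Q)=o(n)$ for every model in $\mathcal M(w)$.*

*Proof.* We show that almost every instruction can be guessed from a finite table.

*Shapes.* An *item* is an update or the initialization of a node, so each item has one seed. Whenever an update visits a node, it *reads* the latest earlier item of that node. The *ancestry* of an instruction consists of its update, the items that update has read so far, the items they read, and so on. Number these items in depth-first order.

The *shape* $\sigma$ of the instruction records the type of each item, the items it read in order, and the pattern it saw. It contains no node names or times. There are finitely many shapes with at most $K$ reads. Every instruction of node $i$ has a shape with at most $S_i$ reads.

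Given the shape and its seeds $u_1,\dots,u_k$, the rule determines all hidden states in the ancestry recursively. So the instruction equals $f_\sigma(u_1,\dots,u_k)$, where $f_\sigma$ is measurable, has finite range, and does not depend on $n$.

Condition on the ring times and lists, and fix an update. Evaluate it recursively, revealing each seed when its item is first reached. The next item reached is determined by the seeds already revealed. Hence the revealed seeds are i.i.d. uniform, and the seeds of each of its instructions form an initial segment of them. At most one of these instructions has shape $\sigma$. For measurable $H\subset[0,1]^k$, it follows that

$$P(\text{the update has an instruction of shape $\sigma$ with seeds in }H)\le\operatorname{Leb}(H). \tag{10}$$

*A countable family of laws.* The *record* consists of the ring times in $[0,\tau]$, the first $b$ bits of every seed, all instructions, and the outcomes of all random probes. It determines the path of $Y$. The shape of an instruction is determined by the earlier part of the record.

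After $r$ probes, the number of possible instructions is polynomial in $r$. So there is a default law on them that stops with probability $1/2$ and gives each instruction probability at least $(r+2)^{-c_D}$.

Choose a rational $\gamma\in(0,1/2]$ and integers $K,b$. For each shape with at most $K$ reads, choose a table $\hat f_\sigma$ from $b$-bit seeds to instructions. Define a law on records as follows. Ring times, seed bits and random probes have their true laws. An instruction whose shape has a table follows that table with probability $1-\gamma$, and the default law otherwise. All other instructions follow the default law. Every update ends almost surely.

Enumerate these countably many choices, independently of $n$. Let $Q_1,Q_2,\dots$ be the resulting path laws, and put $Q=\sum_h2^{-h}Q_h$. Then

$$\mathrm{KL}(P\|Q)\le\mathrm{KL}(P\|Q_h)+h\log2. \tag{11}$$

*The cost.* By data processing and the chain rule, $\mathrm{KL}(P\|Q_h)$ is at most the expected sum, over true instructions, of minus the logarithm of their assigned probabilities. A correctly guessed instruction costs at most $2\gamma$. Any instruction issued after $r$ probes costs at most $\log(1/\gamma)+c_D\log(r+2)\le C_\gamma(r+1)$.

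Let $\Theta_i$ be the sum of $(1+\xi)^2$ over the updates of $i$. The expected total number of updates is $n\tau$, so (10) gives

$$\frac{\mathrm{KL}(P\|Q_h)}n\le2\gamma\tau(1+A)+C_\gamma\max_iE[\Theta_i\mathbf 1\{S_i>K\}]+\tau C_\gamma(K+1)\sum_\sigma\operatorname{Leb}(f_\sigma\ne\hat f_\sigma).$$

Choose $\gamma$ to make the first term small. Next, $\Theta_i$ has a fixed integrable law and $P(S_i>K)\le C/K$, so a large $K$ makes the second term small uniformly in $n$. Finally, each of the finitely many $f_\sigma$ can be approximated in measure by a dyadic step function. Suitable $b$ and tables therefore make the third term small. The resulting $h$ does not depend on $n$, and (11) completes the proof. □

**Lemma 3.6.** *There is an absolute constant $c>0$ such that $\mathcal C_s(\kappa)$ is $\eta$-small whenever $\kappa\le c\eta^3/D$.*

*Proof.* Fix $q_s$, and let $g$ be a matrix of independent standard Gaussians. For $\beta>0$, the variational inequality for relative entropy gives

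$$\sup_{p\in\mathcal C_s(\kappa)}\langle g,p\rangle\le\frac{\kappa n+\log E_{q_s}e^{\beta\langle g,Y\rangle}}{\beta}.$$

Average over $g$, using Jensen's inequality and $\|Y\|^2\le Dn$. The result is at most $\kappa n/\beta+\beta Dn/2$, whose minimum over $\beta$ is $n\sqrt{2\kappa D}$.

Sudakov's inequality (Ledoux & Talagrand, 1991, Theorem 3.18) says that a set containing $J$ points at mutual distances at least $r$ has $E\sup_p\langle g,p\rangle\ge c_0r\sqrt{\log J}$. A maximal $\eta\sqrt n$-separated subset of $\mathcal C_s(\kappa)$ is a net, and it therefore has $\log J\le2\kappa Dn/(c_0\eta)^2$. This is at most $\eta n$ if $c=c_0^2/2$. □

## 4. Necessity of the Tail Condition

When (1) fails, the network can conceal its future. One hidden bit and one link per node are enough.

**Theorem 4.1** (Necessity). *Suppose the integral in (1) converges, and let $0<T_0<\tau$. There are two models $P_+,P_-$ in $\mathcal M(w)$ and a constant $c>0$ with the following properties. The total variation distance between their laws of $(Y_t)_{t\le T_0}$ tends to zero. For all large $n$, every $T\le T_0$ and every $\mathcal H_T$-measurable predictor $\hat p$,*

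$$\big[R_+(\hat p)-R_+^*(T)\big]+\big[R_-(\hat p)-R_-^*(T)\big]\ge c .$$

*In particular, no predictor is universally consistent.*

*Proof.* Put $u(t)=1-2e^{-t}$. Take $F$ and the procedure of Lemma 4.2 below, for an interval $J$ whose closure lies in $(u(T_0),u(\tau))$.

Start from the directed cycle $i\to i+1$. The hidden state of a node is $-1$ before its first ring and $+1$ afterwards. At its first ring, a node runs the procedure on the hidden states of $\xi$ random nodes and obtains $\Phi$. Under $P_\pm$, it deletes its link with probability $(1\pm\Phi)/2$. Later rings do nothing. Conditions (2) and (3) hold.

Let $u_n(t)$ be the average hidden state. By the Glivenko–Cantelli theorem, $u_n\to u$ uniformly in probability. Given the clocks, the deletions are independent, and a node that first rings at time $t$ deletes with probability $(1\pm F(u_n(t-)))/2$.

With high probability $u_n(T_0)<\inf J$. On that event, all decisions up to $T_0$ are fair coin flips in both models. This proves the first claim.

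Let $\bar p=n^{-1}\sum_ip(i,i+1)$ for any matrix $p$. Under $P_\pm$, the average $\bar Y_\tau$ converges in $L^2$ to a constant $c_\pm$, where

$$\Delta:=c_--c_+=\int_0^\tau e^{-t}F(u(t))\,dt>0 .$$

Conditional expectation contracts $L^2$, so $\bar p_T^*\to c_\pm$ uniformly in $T$. Clipping $\hat p$ to $[0,1]$ can only reduce its risk. Let $x$ be the corresponding average for the clipped predictor. By Jensen's inequality, each excess risk is at least $E_\pm(x-c_\pm)^2-o(1)$. By the first claim, their sum is at least

$$E_+\big[(x-c_+)^2+(x-c_-)^2\big]-o(1)\ge\Delta^2/2-o(1).$$

Integrating over $T\le T_0$ rules out (4) for at least one of the two models. □

**Lemma 4.2.** *Suppose the integral in (1) converges, and let $J\subset(-1,1)$ be an open interval. There are a nonzero continuous $F\ge0$ supported in $J$ and a randomized procedure with the following properties. It first draws $\xi$, with $E[\xi^2e^{w(\xi)}]\le1$. Given $\xi$ independent signs of any common mean $u\in[-1,1]$, it outputs $\Phi\in[-1,1]$ with $E\Phi=F(u)$.*

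*Proof.* Put $v(x)=w(x)+\sqrt x$, $v_j=v(2^j)$ and $\theta_j=\sqrt{2^jv_j}$. The hypothesis gives $\sum_jv_j/\theta_j<\infty$. Thus $v_j\le2^j$ and $\theta_j\le2^j$ for all $j\ge j_0$, if $j_0$ is large. Concavity gives $v_{j+1}\le2v_j$.

We follow Ingham's (1934) construction. For each $j\ge j_0$, take $\lceil5v_{j+1}\rceil$ independent uniform variables on $[-e/\theta_j,e/\theta_j]$. Add all of them to the midpoint of $J$. Their ranges are summable, so for large $j_0$ the sum is supported in $J$. Its characteristic function satisfies

$$|\chi(\theta)|\le e^{-5v_{j+1}}\qquad\text{for }\theta_j\le|\theta|<\theta_{j+1},\ j\ge j_0.$$

So the sum has a continuous density $F_0(u)=\frac1{2\pi}\int\chi(\theta)e^{-\mathrm i\theta u}d\theta$.

Set $\mu(\theta)=2^{j+1}$ on the $j$th of these ranges, and $\mu(\theta)=2^{j_0}$ for $|\theta|<\theta_{j_0}$. Put $\alpha=\arcsin(\theta/\mu)$. If $\Sigma$ is the sum of $\xi\sim\mathrm{Poisson}(\mu)$ signs of mean $u$, then

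$$Ee^{-\mathrm i\alpha\Sigma}=e^{-\lambda(\theta)}e^{-\mathrm i\theta u},\qquad\lambda(\theta)=\mu(1-\cos\alpha)\le\theta^2/\mu .$$

On the $j$th range, $\lambda\le v_{j+1}$. Draw $\theta$ with density proportional to $|\chi(\theta)|e^{\lambda(\theta)}$, draw $\xi\sim\mathrm{Poisson}(\mu(\theta))$, and output

$$\Phi=\cos\big(\arg\chi(\theta)-\alpha\Sigma\big).$$

Its mean is a positive constant times $F_0(u)$.

To check the moment, note that $\xi^2e^{w(\xi)}\le Ce^{v(\xi)}$ and $v(\xi)\le v(\mu)(1+\xi/\mu)$. Since $v(\mu)\le\mu$, the Poisson generating function gives $E[e^{v(\xi)}\mid\theta]\le e^{3v(\mu)}$. Hence

$$E[\xi^2e^{w(\xi)}]\le C+C\sum_{j\ge j_0}2^{j+1}e^{(-5+1+3)v_{j+1}}<\infty,$$

because $v_j\ge2^{j/2}$. Finally, run this procedure only with a small positive probability, and otherwise set $\xi=\Phi=0$. This brings the moment below 1. □

## 5. Fast Prediction Using Datacubes

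The filters of Lemma 3.3 come from a compactness argument. For bounded neighborhoods they can be written down, for any given snapshot times.

**Proposition 5.1.** *Suppose $\xi\le m$ for an integer $m\ge1$. Put $z(t)=1-e^{-m(t-s)}$. For distinct $t_1,\dots,t_L\in(s,\tau)$, the weights*

$$a_l=e^{t_l-\tau}\prod_{r\ne l}\frac{z(\tau)-z(t_r)}{z(t_l)-z(t_r)} \tag{12}$$

*form a $z(\tau)^L$-accurate filter from $s$.*

*Proof.* Take $s=0$. Pad the exploration as in Lemma 3.2, but let each ring start exactly $m$ Poisson processes. Its outcome depends only on the resulting tree, the order of the ring times, and the seeds.

A given tree and order, with rings at $u_1<\dots<u_k<t$, has density $\exp(-t-m\sum_ju_j)$. This integrates to $e^{-t}(z(t)/m)^k/k!$. Therefore

$$\varphi(t)=e^{-t}\sum_kc_kz(t)^k,\qquad|c_k|\le\bar c_k,$$

where $\bar c_k$ are the coefficients for $f\equiv1$. These satisfy $\sum_k\bar c_kz^k=(1-z)^{-1/m}$, so they are nonincreasing.

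The weights (12) apply Lagrange extrapolation to the power series. Write $z=z(\tau)$ and $x_l=z(t_l)/z\in(0,1)$. The extrapolation error for the $k$th monomial is zero if $k<L$. Otherwise the divided-difference formula shows that it equals

$$z^k\prod_l(1-x_l)\sum_{r=0}^{k-L}h_r(x_1,\dots,x_L),$$

where $h_r$ is the complete homogeneous symmetric polynomial. This lies in $[0,z^k]$, because $\sum_{r\ge0}h_r=\prod_l(1-x_l)^{-1}$. The total error is at most $e^{-\tau}\sum_{k\ge L}\bar c_kz^k\le z^L$. □

Now select $O(n)$ candidate pairs and sort them into $o(n)$ cells, using any function of the history up to time $s$. The cells may be defined by common neighbors, last-link times and the neighborhood datacubes of Sarkar et al. They may also use global features, such as binned Katz scores.

Let $\mathcal C$ consist of the matrices in $[0,1]^{n\times n}$ that are constant on each cell and zero elsewhere. In each cell, define

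$$\hat p=\sum_la_l\cdot(\text{fraction of the cell's pairs linked at time }t_l),$$

with weights (12), clipped to $[0,1]$. Once the cells and weights are known, this takes $O(Ln)$ operations.

**Corollary 5.2.** *Assume $\xi\le m$ and (3), and fix the snapshot times. With high probability,*

$$\frac1n\|\hat p-Y_\tau\|^2\le\min_{p\in\mathcal C}\frac1n\|p-Y_\tau\|^2+8D\big(1-e^{-m(\tau-s)}\big)^L .$$

*Proof.* For any fixed $\eta$, discretizing the cell values gives an $\eta\sqrt n$-net of size $e^{o(n)}$. So Lemma 3.4 applies with $\varepsilon=z(\tau)^L$. Since $\hat p$ is the projection of $\hat Y$ onto $\mathcal C$, every $p\in\mathcal C$ satisfies

$$\|\hat p-Y_\tau\|^2-\|p-Y_\tau\|^2\le2\langle\hat p-p,\hat Y-Y_\tau\rangle\le8D\varepsilon n. \qquad\square$$

## 6. Related Work

We draw on two bodies of work, one on dynamic networks and one on prediction without a model.

DYNAMIC NETWORKS. Sarkar et al. (2012; 2014) prove consistency, and later weak convergence, for a fixed set of nodes and a growing history. Their model is synchronous, so ours does not contain it. The counting example in Section 1 shows that our theorem has no synchronous counterpart with hidden states. Our update mechanism follows the actor-oriented approach of Snijders (2001), without a parametric rule.

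Jiang, Yao & Yu (2026) allow latent traits and a growing number of nodes, in a model with a specified transition formula and independent edges. Dwork et al. (2024) give distribution-free online guarantees against rich comparison classes, with each outcome revealed after it is predicted. Here no outcome at the target time is ever seen, and the comparison is with the unrestricted Bayes predictor. We know of no earlier universal consistency theorem in this setting, or of a criterion for when one can hold.

UNIVERSAL PREDICTION AND EXTRAPOLATION. Universal consistency goes back to Stone (1977) for independent samples. Results for time series, such as Morvai, Yakowitz & Algoet (1997), use stationarity and a growing past. The use of codes for prediction is developed by Ryabko (1988) and by Han, Jiang & Wu (2024), who predict the next symbol. Our target lies of order $n$ updates ahead, and compression alone does not suffice: Lemma 3.5 also holds for the two indistinguishable models of Section 4.

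Signed extrapolation weights appear in the unseen-species estimators of Good & Toulmin (1956) and Orlitsky, Suresh & Wu (2016). The series in Proposition 5.1 adapts Wild's (1951) sum from kinetic theory. The recursive exploration resembles the local simulation of Nguyen & Onak (2008), and (5) is a form of structural risk minimization. Nacu & Peres (2005) showed that simulating a function of a coin's bias with exponential tails corresponds to analyticity. That correspondence suggested the link between Lemmas 3.3 and 4.2, and the latter is a Bernoulli factory in their sense.

## 7. Conclusions

For asynchronous networks with hidden states, a large number of nodes can replace a long history exactly when condition (1) holds. Under that condition, knowing the rule gives asymptotically no advantage in predicting links at any fixed horizon. Without it, two networks can have indistinguishable pasts and different futures.

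The result has limits. Out-degrees are bounded, the clock rate and the constants of the class are known, and external events that affect all nodes at once are excluded. We give no convergence rate or efficient algorithm for the predictor (5). The datacube estimator is efficient, but its weights grow quickly with $L$, and we have not tested it on data.
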